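\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{\bf On the Optimal Estimation of Peer Effects for Sampled Networks with Unrestricted Homophily}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies inference on an exogenous peer effect from the subgraph induced by a simple random sample of $n$ out of $N$ individuals who report their degrees. The bias correction of Yauck (2022) requires covariates that are unrelated to the network and a nonvanishing fraction of observed ties. We remove both requirements. For a fixed graph and fixed covariates, subject to moment and nondegeneracy conditions, we propose an estimator built from observed edges and two-paths, prove that it is asymptotically normal, and estimate its variance consistently. A matching lower bound shows that its rate is minimax optimal jointly in the sample size, the sampling fraction, the mean degree and the dispersion of the neighborhood means. On the classes covered by that bound, the resulting confidence intervals are valid whenever uniformly consistent estimation is possible. For bounded degrees the rate is $N/n^{3/2}$, so the threshold is $n\gg N^{2/3}$.
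\end{abstract}

\section{Introduction}\label{sec:intro}
Linear-in-means models \citep{manski,bdf} relate an individual's outcome to the average covariate of their peers. Fitting them to a sampled network leads to bias \citep{cl}. One remedy is to reconstruct the missing ties from a network formation model, either parametric \citep{cl,bh} or nonparametric \citep{sz}. Weighting avoids such a model for network-level statistics \citep{hsieh}. Another remedy is to rescale the naive estimator with degree information. \citet{yauck} does so under random node sampling, and his main theorem asserts asymptotic normality when the covariates are independent of the graph and the observed fraction of each individual's ties tends to a positive constant. \citet{marray} covers other sampling rules, with covariates that are independent of the ties or related to them through a copula model. \citet{ss} give a design-based theory of least squares for randomized treatments and a sampling fraction bounded away from zero. For peer groups such as classrooms, see \citet{mss} and \citet{sojourner}.

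In observational studies, individuals tend to be tied to others who resemble them, and samples are often a small part of the population. This paper extends the theorem of \citet{yauck} to that situation. The graph and the covariates are fixed, and no model relates them. The sampling fraction may vanish, even so fast that most recruits have no observed neighbor, and the mean degree may be anywhere from bounded to proportional to $N$. We obtain a normal limit with a computable standard error (Theorem \ref{theo:main}) and show that no estimator has a better rate (Theorem \ref{theo:lower}). To our knowledge, neither result was previously available for this design. The closest results of this kind concern the graph alone. For subgraph counts under independent vertex sampling, \citet{kw} find minimax rates and \citet{bdm} characterize asymptotic normality, while \citet{dm} treat codegree distributions. Here the target is a ratio whose denominator may degenerate, the weights are signed and estimated, and the sample size is fixed.

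Section \ref{sec:struct} sets out the population and the design. Section \ref{sec:model} states the model and the lower bound. Section \ref{sec:corr} shows that the existing correction is inconsistent under homophily, and then presents the new estimator and the main theorem. Section \ref{sec:indep} compares the two corrections when covariates are independent of the graph. All proofs are collected in the Appendix.

\section{Population and sample structures}\label{sec:struct}
We first fix notation for the population and for the part of it that is observed.

\subsection{The population graph}
Let $G=(V,E)$ be a simple undirected graph on $V=\{1,\dots,N\}$, with adjacency matrix $(s_{jk})$, degrees $d_j\ge1$ and mean degree $d=N^{-1}\sum_jd_j$. It need not be connected. A \textit{wedge} is a path $k,j,l$ with $k\neq l$, and $j$ is its center. Vertex $j$ carries a covariate $x_j$ and an outcome $y_j$. Unless stated otherwise, $G$ and $\bm x=(x_1,\dots,x_N)$ are nonrandom.

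\subsection{Sampling and the recruitment graph}
\begin{defi}{\textbf{(Random node sampling).}}
Under random node sampling (RNS), the set $V_R$ of recruits is uniform among the subsets of $V$ of size $n$. One observes the subgraph $G_R$ induced by $V_R$ and the values $(x_j,y_j,d_j)$ for $j\in V_R$. The population size $N$ is known.
\end{defi}
We write $d_j^R$ for the degree of $j$ in $G_R$, and
$$
f=n/N,\qquad r=fd.
$$
Thus $r$ is roughly the number of observed ties of a typical recruit. Limits are taken along sequences of populations in which every quantity may vary, except for the constant $K$ in the assumptions below.

\section{Model specification and identification}\label{sec:model}
This section introduces the model and quantifies how much RNS data can reveal about the peer effect.

\subsection{Model specification}
The outcomes follow
\begin{equation}\label{eq:model}
y_j=\beta_0+\beta_1x_j+\beta_2m_j+\epsilon_j,\qquad m_j=d_j^{-1}\sum_{k=1}^Ns_{jk}x_k .
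\end{equation}
\begin{assum}{\textbf{(Errors).}}\label{as:err}
The $\epsilon_j$ are mutually independent and independent of $V_R$, with mean zero, common variance $\sigma_\epsilon^2\ge1/K$ and $\E\epsilon_j^4\le K$. Also, $|\beta_2|\le K$.
\end{assum}
Let $h_j=(1,x_j)^\top$, and let $\gamma$ be the least squares coefficient of $m_j$ on $h_j$ over the whole population. Define
$$
t_j=m_j-h_j^\top\gamma,\qquad T=\sum_jt_j^2=N\tau^2,\qquad a_{jk}=\frac{s_{jk}}{d_j}\,(x_k-h_j^\top\gamma).
$$
The quantity $\tau$ measures the variation in the neighborhood means that is available for estimating $\beta_2$. It is of order $d^{-1/2}$ for independent covariates and can be of order one under homophily. Since $t_j=\sum_ka_{jk}$, the total $T$ splits into an edge part and a wedge part:
\begin{equation}\label{eq:split}
T=T_E+T_W,\qquad T_E=\sum_{j,k}a_{jk}^2,\qquad T_W=\sum_j\sum_{k\ne l}a_{jk}a_{jl}=\sum_{|A|=3}w_A,
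\end{equation}
where $w_{\{j,k,l\}}=2(a_{jk}a_{jl}+a_{kj}a_{kl}+a_{lj}a_{lk})$.

\begin{assum}{\textbf{(Moments).}}\label{as:mom}
The population variance of $\bm x$ is at least $1/K$, $\tau>0$, and
$$
\frac1N\sum_jL_j^{24}\le K,\qquad\text{where}\quad L_j=\max\Big\{|x_j|,\ \frac{|t_j|}{\tau},\ \frac{d_j}{d},\ \frac{d}{d_j}\Big\}.
$$
\end{assum}
\begin{assum}{\textbf{(Nondegeneracy).}}\label{as:nondeg}
One has $T_E\ge N/(Kd)$ and $1-f+d\tau^2\ge1/K$. If $r<1$, then also $\sum_Aw_A^2\ge N/(Kd^2)$.
\end{assum}
Assumption \ref{as:mom} prevents a few individuals from dominating the population. It allows any amount of clustering and any correlation between the covariates of nearby individuals. Assumption \ref{as:nondeg} says that the edge and wedge weights have their natural sizes; its second inequality matters only when $f$ is close to one. It is used for the normal limit and is not needed for the rate.

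\subsection{Limits imposed by the design}
\citet{yauck} shows that two populations compatible with the same RNS data can give different laws to the outcomes. This does not by itself preclude consistent estimation. What can be learned is governed by
\begin{equation}\label{eq:rho}
\rho=\rho(\tau)=\frac{1}{\tau^2\sqrt n}\Big(\tau^2+\frac1r+\frac1{r^2}\Big)^{1/2}.
\end{equation}

\begin{theo}\label{theo:lower}
There are absolute constants $K_0,c>0$ with the following property. Let $d\ge2$ be an integer, let $N\ge K_0d$ be a multiple of $2d$, let $4\le n\le N$, and let $1/(8d)\le\tau_0^2\le1/8$. Let $\mathcal P$ consist of all instances of model (\ref{eq:model}) that have a $d$-regular graph on $N$ vertices, Gaussian errors and $\tau_0/2\le\tau\le2\tau_0$, and that satisfy Assumptions \ref{as:err}--\ref{as:nondeg} with $K=K_0$. Then every estimator $\check\beta$ based on RNS data satisfies
$$
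\sup_{\mathcal P}\ \PP\Big(|\check\beta-\beta_2|\ge c\min\{1,\rho(\tau_0)\}\Big)\ge\frac14 .
$$
\end{theo}
The proof builds a family of Gaussian populations in which $\beta_2$ varies while the law of a single individual, and that of a tied pair, stay fixed. It is a network version of the classical failure of identification in the Gaussian errors-in-variables model \citep{reiersol}. The delicate case is $r<1$. Recruits who share unobserved neighbors are then far more numerous than observed wedges, and their joint law does depend on $\beta_2$. We show that these hidden pairs cannot improve the rate.

\section{Design-based analytical corrections}\label{sec:corr}
Let $x_j^*$ be the mean covariate of the observed neighbors of $j$, with $x_j^*=0$ if there are none. Let $\hat\beta_{2,R}$ be the coefficient of $x_j^*$ in the least squares regression of $y_j$ on $(1,x_j,x_j^*)$ over $V_R$. The estimator of \citet{yauck} is $\hat\beta_{2,R}/w_R$, where $w_R$ is the limiting fraction of observed ties. Under homophily this rescaling can create a bias where there was none.

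\begin{prop}\label{prop:bias}
Under Assumptions \ref{as:err} and \ref{as:mom}, suppose that $d\to\infty$, $f\to w_R\in(0,1)$ and $\tau$ is bounded away from zero. Then $\hat\beta_{2,R}=\beta_2+o_P(1)$, and hence $\hat\beta_{2,R}/w_R=\beta_2/w_R+o_P(1)$.
\end{prop}
The explanation lies in (\ref{eq:split}). An edge is observed with probability about $f^2$ and a wedge with probability about $f^3$, so the right rescaling depends on the unknown ratio $T_W/T_E$. We therefore estimate the two parts separately, with the inverse probability weights of \citet{ht} and \citet{frank}. Correcting a second moment for the sampling noise in group means is an idea found in \citet{deaton}.

Let $\hat\alpha$ be the least squares coefficient of $y_j$ on $h_j$ over $V_R$, and let $\hat\gamma$ minimize $\sum_{j,k\in V_R}s_{jk}d_j^{-1}(x_k-h_j^\top g)^2$ over $g$. Put
$$
\hat e_j=y_j-h_j^\top\hat\alpha,\qquad \hat a_{jk}=\frac{s_{jk}}{d_j}(x_k-h_j^\top\hat\gamma).
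$$
With all indices ranging over $V_R$, define
\begin{equation}\label{eq:sums}
\hat U=\frac1{f^2}\sum_{j,k}\hat e_j\hat a_{jk},\qquad
\hat T_E=\frac1{f^2}\sum_{j,k}\hat a_{jk}^2,\qquad
\hat T_W=\frac1{f^3}\sum_j\sum_{k\ne l}\hat a_{jk}\hat a_{jl}.
\end{equation}
The proposed estimator is
$$
\hat\beta_2=\hat U/\hat T,\qquad \hat T=\hat T_E+\hat T_W .
$$
When $n=N$ it is the ordinary least squares estimator.

To describe its variance, let $\varphi=(1-f)/f$, $b_{jk}=a_{jk}(t_j-a_{jk})$ and $b_k=\sum_jb_{jk}$. Set
\begin{align}
\Omega={}&\frac{\sigma_\epsilon^2}{f}(T+\varphi T_E)+\beta_2^2\bigg\{\varphi\sum_k\Big(b_k-\frac{T_W}{N}\Big)^2\nonumber\\
&+\varphi^2\sum_{k<l}\Big(b_{kl}+b_{lk}+2\sum_ja_{jk}a_{jl}\Big)^2+\varphi^3\sum_Aw_A^2\bigg\}.\label{eq:Omega}
\end{align}
Although $\Omega$ involves common neighbors who were never recruited, it can be estimated. By (\ref{eq:sums}), $\hat U-\hat\beta_2\hat T$ is a sum of terms indexed by observed edges and wedges. For $C\subseteq V_R$, let $\hat\Delta_C$ be the sum of those terms whose indices include every element of $C$. Let $\hat J_i=(1-f)^i\sum_{|C|=i}\hat\Delta_C^2$, and
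\begin{equation}\label{eq:Omegahat}
\hat\Omega=\hat\sigma_\epsilon^2\hat T+\hat J_1-\hat J_2+\hat J_3-\frac{1-f}{n}\hat\beta_2^2\hat T_W^2,
\qquad
\hat\sigma_\epsilon^2=\frac1n\sum_{j\in V_R}\hat e_j^2-\frac{\hat\beta_2^2\hat T}{N}.
\end{equation}
Here $\hat J_1$ is a jackknife. The terms $-\hat J_2+\hat J_3$ remove its upward bias \citep{es}, as in the iterated jackknife of \citet{houdre}, and the last term of $\hat\Omega$ accounts for the fixed sample size. The statistics may be defined arbitrarily when a normal equation is singular or when $\hat T$ or $\hat\Omega$ is not positive.

\begin{theo}\label{theo:main}
Let the data come from model (\ref{eq:model}) under RNS. Suppose that Assumptions \ref{as:err} and \ref{as:mom} hold and that $\rho\to0$.
\begin{itemize}
\item[(a)] One has $\hat T/T\to1$ in probability and $\hat\beta_2-\beta_2=O_P(\rho)$.
\item[(b)] If Assumption \ref{as:nondeg} also holds, then $\hat\Omega/\Omega\to1$ in probability and
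\begin{equation}\label{eq:clt}
\frac{\hat T\,(\hat\beta_2-\beta_2)}{\hat\Omega^{1/2}}\ \xrightarrow{\ d\ }\ N(0,1).
\end{equation}
\end{itemize}
\end{theo}
The conclusions hold along every sequence with the same $K$, so they are uniform over populations. In particular, $\hat\beta_2\pm1.96\,\hat\Omega^{1/2}/\hat T$ is a uniformly valid asymptotic 95\% confidence interval. It requires no tuning and no knowledge of $\tau$ or $d$.

On the classes of Theorem \ref{theo:lower}, the two theorems show that uniformly consistent estimation is possible if and only if $\rho\to0$. In that case $\hat\beta_2$ attains the minimax rate and (\ref{eq:clt}) holds. Table \ref{tab:rates} gives three examples.

\begin{table}[ht]
\caption{The minimax rate and the sample size required for consistency.}\label{tab:rates}
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}\hline
Regime & Order of $\rho^2$ & $\rho\to0$ if and only if\\ \hline
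$d\asymp1$, $\tau\asymp1$ & $N^2/n^3$ & $n\gg N^{2/3}$\\
$\tau\asymp1$ & $1/n+N^2/(n^3d^2)$ & $n\gg(N/d)^{2/3}$\\
$\tau^2\asymp1/d$ & $Nd/n^2+N^2/n^3$ & $n\gg\max\{(Nd)^{1/2},N^{2/3}\}$\\ \hline
\end{tabular}
\end{center}
\end{table}

\section{The case of independent covariates}\label{sec:indep}
We now check analytically that Theorem \ref{theo:main} covers the setting for which the earlier correction was designed, and we compare the variances.

\begin{prop}\label{prop:indep}
Let Assumption \ref{as:err} hold. Let the $x_j$ be independent draws from a fixed law with variance $\sigma_x^2>0$ and a finite 24th moment, independent of the errors and of $V_R$. Suppose that $d=o(N)$, that $N^{-1}\sum_j\max(d_j/d,d/d_j)^{24}$ is bounded, and that all degrees are at least two whenever $r<1$.
\begin{itemize}
\item[(a)] Both $T$ and $T_E$ equal $\{1+o_P(1)\}\sigma_x^2\sum_jd_j^{-1}$, and (\ref{eq:clt}) holds provided that $n\gg\max\{(Nd)^{1/2},N^{2/3}\}$.
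\item[(b)] If moreover $G$ is $d$-regular, $r\to\infty$, and the largest number of common neighbors of two distinct vertices is $o(d)$, then
$$
\frac{\Omega}{T^2}=\{1+o_P(1)\}\,\frac{\sigma_\epsilon^2\,d}{nf\sigma_x^2}.
$$
\end{itemize}
\end{prop}
The sample size condition in (a) is automatic when $f\to w_R>0$. Theorem 1 of \citet{yauck} gives the variance $w_R^{-2}\sigma_\epsilon^2/\sum_j(x_j^*-\bar x^*)^2$, which we read as the variance of the estimator itself, without the additional factor $\sqrt n$ printed there. Replacing $w_R$ by $f$, and the sum of squares by its approximate mean $n\sigma_x^2/r$, yields the expression in (b). On such graphs, protection against homophily therefore costs nothing to first order.

\section{Discussion}
Random sampling of nodes, together with reported degrees, supports valid and rate-optimal inference on an exogenous peer effect without a model for the network or the covariates. The information that replaces such a model lies in the observed wedges. This accounts for the threshold $N^{2/3}$ in bounded-degree networks, where edges already appear at $n\asymp N^{1/2}$.

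The results have limits. Unlike \citet{yauck}, we use the population size, and we impose higher moment conditions, whose order we have not tried to minimize. These conditions exclude very heavy-tailed degrees. Theorem \ref{theo:lower} concerns rates and not constants, and its least favorable graphs are disconnected. It also does not apply to an analyst who knows that the covariates are independent of the graph. Finally, homophily is unrestricted only in the covariates: the errors must still have mean zero given the network. Endogenous peer effects and link-tracing designs remain to be studied.

\appendix
\section*{Appendix}
We write $\beta=\beta_2$ and $\sigma=\sigma_\epsilon$. Constants in $\lesssim$ depend only on $K$, and they are absolute in the first proof.

\subsection*{Proof of Theorem \ref{theo:lower}}
\textit{Step 1: a family of random populations.} Let $B=N/(2d)=n/(2r)$ and $B_0=\lceil1/r\rceil$. Since $n\ge4$, we have $B\ge B_0$. Split $V$ into fixed \textit{groups}, where group $g$ has $2dB_g$ vertices and $B_0\le B_g\le2B_0$. Independently in each group, arrange the vertices uniformly at random into $B_g$ disjoint copies of the complete bipartite graph $K_{d,d}$. We call these copies \textit{blocks}; each has two \textit{sides}.

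For $\beta\in[1,2]$, put $\beta_0=\beta_1=0$ and
$$
v=\tau_0^2/\beta,\qquad \lambda^2=(1-v)\,d/(d-1),\qquad \sigma^2=1-\beta\tau_0^2 .
$$
Independently on each side, set $x_k=\xi+\lambda(z_k-\bar z)$. Here $\xi\sim N(0,v)$, the $z_k$ are independent standard normal variables, and $\bar z$ is their mean over the side. Then $m_j$ is the $\xi$ of the side opposite to $j$. For each $j$, the variables $x_j$ and $y_j$ are independent and standard normal. For a tie $jk$, the covariance of $y_j$ and $x_k$ is $\tau_0^2$, whatever the value of $\beta$. Two vertices on the same side have covariate and outcome correlations
$$
c_1=\frac{dv-1}{d-1},\qquad c_2=\beta\tau_0^2 .
$$
Both are at most $15/16$ in absolute value, and their derivatives in $\beta$ are $O(\tau_0^2)$.

We check membership in $\mathcal P$. The following limits hold in probability as $B\to\infty$, uniformly in $d,\tau_0,\beta$. They follow from Chebyshev's inequality over the independent blocks, because $x_j$ and $m_j/\sqrt v$ are standard normal. First, $N^{-1}\sum h_jh_j^\top\to I$, $N^{-1}\sum h_jm_j/\sqrt v\to0$ and $N^{-1}\sum m_j^2/v\to1$. Hence $\gamma/\sqrt v\to0$ and $\tau^2/v\to1$. It follows that $N^{-1}\sum L_j^{24}\le1+2\E z_1^{24}+o_P(1)$ and $dT_E/N\to1$. As there are no triangles,
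$$
\frac{d^2}{N}\sum_Aw_A^2=2(1-1/d)(1+2c_1^2)+o_P(1)\ge1+o_P(1).
$$
Also $dv\ge1/16$ and $3/4\le\sigma^2\le1$. So, for a large absolute $K_0$, the population lies in $\mathcal P$ with probability at least $7/8$.

Let $Q_\beta$ be the marginal law of the RNS data and $\mathcal I(\beta)$ its Fisher information. Given $V_R$, this law is a finite mixture of nondegenerate Gaussian laws that depend smoothly on $\beta$. We will show that
\begin{equation}\label{eq:info}
\mathcal I(\beta)\lesssim\rho(\tau_0)^{-2},\qquad 1\le\beta\le2 .
\end{equation}

\textit{Step 2: information in a known block.} Suppose that the arrangement into blocks and sides is revealed. We claim that a block $i$ with $n_i$ recruits carries information
\begin{equation}\label{eq:block}
\mathcal I_i\lesssim\min\{n_i(n_i-1)\tau_0^4,\ n_i\tau_0^2\}.
\end{equation}
By Step 1, $\mathcal I_i=0$ if each side has at most one recruit. In general, the data of the block consist of two independent halves. Each half is made of the $p$ observed covariates of one side and the $q$ observed outcomes of the other, with $p+q=n_i$.

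Orthonormal contrasts among these covariates, and among these outcomes, are independent with variances $\lambda^2$ and $\sigma^2$. They contribute $O(n_i\tau_0^4)$. They are independent of $(\sqrt p\,\bar x,\sqrt q\,\bar y)$, whose covariance is
$$
\Sigma=\Lambda+uu^\top,\qquad \Lambda=\operatorname{diag}\{\lambda^2(1-p/d),\sigma^2\},\qquad u=\tau_0\big(\sqrt{p/\beta},\sqrt{q\beta}\big)^\top .
$$
If $p$ or $q$ is zero, the corresponding coordinate is dropped, which can only lower the information. The least eigenvalue of $\Sigma$ is bounded away from zero. This is clear if $p\le d/2$. Otherwise $u_1^2\ge1/32$ and $u_2^2\le8u_1^2$, so that $\det\Sigma\ge\sigma^2u_1^2\gtrsim\operatorname{tr}\Sigma$.

Let dots denote derivatives in $\beta$. We have $\|\dot\Lambda\|\lesssim\tau_0^2$, $|\dot u|\le|u|/2$ and $|\Sigma^{-1/2}u|\lesssim\min(1,|u|)$. Hence the information in the two means is
$$
\tfrac12\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|_F^2\lesssim\tau_0^4+\min(|u|^2,|u|^4).
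$$
Since $|u|^2\le2n_i\tau_0^2$, this proves (\ref{eq:block}).

Under RNS, the $s$th factorial moment of $n_i$ is at most $(2r)^s$. Revealing the arrangement can only increase information, so $\mathcal I(\beta)\lesssim n\min(r\tau_0^4,\tau_0^2)$. This gives (\ref{eq:info}) when $r\ge1$.

\textit{Step 3: hidden pairs.} Let $r<1$. Then $1/r\le B_g\le4/r$, there are at most $n/2$ groups, and the number $n_g$ of recruits in a group satisfies $\E n_g^4\lesssim1$. Given $V_R$, the groups are independent. It therefore suffices to show that a group carries expected information $O(r^2\tau_0^4)$.

Fix a group, and let $\ell$ be its score when the arrangement is revealed. Its actual score is $\E(\ell\mid\text{data})$. Let $F$ be the event that $n_g\le B_g/2$, that one block has exactly two recruits and these lie on the same side, and that every other block has at most one recruit. We bound the contributions of $\ell1_{F^c}$ and $\ell1_F$ separately.

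On $F^c$, a block with $\mathcal I_i>0$ has at least three recruits, or another block has at least two, or $n_g>B_g/2$. Write $(n)_s$ for the falling factorial. By (\ref{eq:block}),
\begin{align*}
\E(\ell^21_{F^c})&\lesssim\tau_0^4\,\E\Big\{\sum_i(n_i)_3+\sum_{i\ne i'}(n_i)_2(n_{i'})_2+n_g^21(n_g>B_g/2)\Big\}\\
&\lesssim\tau_0^4\,(B_gr^3+B_g^2r^4+B_g^{-2})\lesssim r^2\tau_0^4 .
\end{align*}
By Jensen's inequality, the same bound holds for the second moment of $\E(\ell1_{F^c}\mid\text{data})$.

Next condition on $V_R$, with $2\le n_g\le B_g/2$. Let $\pi_0$ be the probability that the recruits lie in distinct blocks. Let $\pi_1$ be the probability that $F$ occurs with a specified pair sharing a side. Placing the recruits one at a time, with a member of that pair last, gives
$$
\frac{\pi_1}{\pi_0}=\frac{d-1}{2d(B_g-n_g+1)}\le\frac1{B_g}.
$$
No tie is observed on either event. On the set of data without ties, the density is at least $\pi_0\phi$, where $\phi$ is the standard normal density on $\mathbb R^{2n_g}$. The part of the density coming from $F$ is $\pi_1\phi\sum_{j<k}R^{jk}_\beta$, where $R^{jk}_\beta$ is the likelihood ratio of a same-side pair against two independent individuals. A Gaussian integral gives
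$$
\int R_\beta^{jk}R_{\beta'}^{jk}\,\phi=\prod_{i=1}^2\{1-c_i(\beta)c_i(\beta')\}^{-1}.
$$
Differentiating in $\beta$ and $\beta'$ yields $\int(\dot R_\beta^{jk})^2\phi\lesssim\tau_0^4$. Therefore
$$
\E\big[\{\E(\ell1_F\mid\text{data})\}^2\mid V_R\big]\le\frac{\pi_1^2}{\pi_0}\int\Big(\sum_{j<k}\dot R^{jk}_\beta\Big)^2\phi\lesssim\frac{n_g^4\tau_0^4}{B_g^2},
$$
whose expectation is $O(r^2\tau_0^4)$. Thus $\mathcal I(\beta)\lesssim nr^2\tau_0^4$, which is (\ref{eq:info}) for $r<1$.

\textit{Step 4: Le Cam's two-point argument.} The total variation distance between $Q_1$ and $Q_{1+\delta}$ is at most the $L^2$ distance between their root densities, and hence at most $(\delta/2)\sup_\beta\mathcal I(\beta)^{1/2}$. For $\delta=2c\min\{1,\rho(\tau_0)\}$ and small $c$, this is at most $1/4$. Under one of the two laws, any estimator then errs by at least $\delta/2$ with probability at least $3/8$. Populations outside $\mathcal P$ account for at most $1/8$ of this probability. \qed

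\subsection*{Auxiliary lemmas}
Assumptions \ref{as:err} and \ref{as:mom} are in force in this subsection. In an expression indexed by several vertices, $L$ denotes the largest of their values $L_j$. Note that $L\ge1$. The first lemma is a weighted form of the tree counting inequality of \citet{sidorenko}.

\begin{lem}\label{lem:count}
Let $H$ be a connected graph with $v$ vertices, and let $p\ge0$ satisfy $p+v-1\le24$. Then the sum of $L^p$ over all homomorphisms from $H$ to $G$ is $O(Nd^{v-1})$.
\end{lem}
\begin{proof}
We may assume that $v\ge2$ and, after deleting edges, that $H$ is a tree. Map its root to $j$ with probability $d_j/(Nd)$, and map each child to a uniform neighbor of the image of its parent. Every vertex of $H$ then has image $j$ with probability $d_j/(Nd)$. A homomorphism $\chi$ has probability
$$
(Nd)^{-1}\prod_{u\in H}d_{\chi(u)}^{\,1-\deg u}\ge(Nd^{v-1}L^{v-2})^{-1}.
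$$
So the sum is at most $Nd^{v-1}\E L^{p+v-2}\le vd^{v-1}\sum_jL_j^{p+v-1}$.
\end{proof}

In particular, $\sum_jm_j^2\le\sum_{j,k}s_{jk}x_k^2/d_j\lesssim N$, so $\gamma$ and $\tau$ are bounded. With $\kappa=\tau+1/d$, it follows that
\begin{equation}\label{eq:env}
|t_j|\le\tau L,\quad |a_{jk}|\lesssim\frac{s_{jk}L^2}{d},\quad |b_{jk}|\lesssim\frac{\kappa s_{jk}L^4}{d},\quad T_E\lesssim\frac Nd,\quad |T_W|\lesssim N\kappa .
\end{equation}

Let $\omega_k=1(k\in V_R)/f$ and $\eta_k=\omega_k-1$, and write $\omega_A,\eta_A$ for their products over a set $A$. The symbols $\E_0$ and $\Var_0$ refer to \textit{Bernoulli sampling}, in which vertices are recruited independently with probability $f$. Unmarked probabilistic symbols refer to RNS.

Consider $P=\sum_{|A|\le3}c_A\omega_A$, with coefficients that may depend on the errors but not on the sample. Put $c^D=\sum_{A\supseteq D}c_A$, so that $P=\sum_Dc^D\eta_D$. Define
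$$
\|P\|^2=\sum_{D\ne\emptyset}f^{-|D|}\E(c^D)^2,\qquad \Delta_CP=\sum_{A\supseteq C}c_A\omega_A,\qquad J_i(P)=(1-f)^i\sum_{|C|=i}(\Delta_CP)^2 .
$$
Since $\Delta_CP=\omega_C\sum_{D\supseteq C}c^D\eta_{D\setminus C}$, orthogonality gives
\begin{equation}\label{eq:anova}
\Var_0(P\mid\bm\epsilon)=\sum_{D\neq\emptyset}\varphi^{|D|}(c^D)^2,\qquad
\E_0\{J_i(P)\mid\bm\epsilon\}=\sum_D\binom{|D|}{i}\varphi^{|D|}(c^D)^2 .
\end{equation}

The next lemma passes from Bernoulli sampling to RNS. Part (a) is in the spirit of \citet{filmus}, and part (b) uses the coupling of \citet{hajek}. Let $R_m$ be the set of the first $m$ vertices in a uniform random ordering of $V$. We write $P(R_m)$ for $P$ evaluated at the sample $R_m$, with $f$ unchanged.

\begin{lem}\label{lem:transfer}
(a) If $P$ is a polynomial of degree at most six in $(\omega_k)$, with square integrable coefficients independent of the sample, then $\E P^2\lesssim\E_0P^2$.

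(b) Let $P=\sum_{|A|=q}c_A\omega_A$, with $1\le q\le3$ and $N\ge6$. If $|m-n|\le\delta n$ and $\delta\le1$, then $\E\Var\{P(R_m)-P(R_n)\mid\bm\epsilon\}\lesssim\delta\|P\|^2$.
\end{lem}
\begin{proof}
(a) Since $\PP(A\subseteq R_m)=(m)_{|A|}/(N)_{|A|}$, the function $g(m)=\E P(R_m)^2$ is a polynomial of degree at most 12. It is nonnegative on $\{0,\dots,N\}$. We must show that $g(n)\lesssim\E g(M)$, where $M$ is binomial with parameters $N$ and $f$.

Suppose that the ratio diverges along a sequence, and let $u^2=Nf(1-f)$. If $u$ is bounded along a subsequence, then so is $1/\PP(M=n)$, by Chebyshev's inequality and because $n$ is the mode of $M$. This is a contradiction. So $u\to\infty$, and $(M-n)/u$ converges in law to a standard normal $Z$. Rescale the polynomial $z\mapsto g(n+uz)$ so that its coefficient vector has norm one, and pass to a limit $g_\infty\ne0$. Then $g(n)\le1$, while $\liminf\E g(M)\ge\E|g_\infty(Z)|>0$ by Fatou's lemma. This is again a contradiction.

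(b) Let $X_A$ indicate that $A$ is contained in the larger of $R_m,R_n$ but not in the smaller. The covariance of $X_A$ and $X_{A'}$ is a function $\mu(i)$ of $i=|A\cap A'|$. For $X_AX_{A'}$ to equal one, $2q-i$ given vertices must lie in the larger sample, and one of them must lie outside the smaller. Together with $\E X_A\lesssim\delta f^q$, this gives $|\mu(i)|\lesssim\delta f^{2q-i}$. Moreover, $\sum_{|A'|=q}X_{A'}$ is constant, so $\sum_i\binom qi\binom{N-q}{q-i}\mu(i)=0$. Hence $|\mu(0)|\lesssim\delta f^{2q-1}/N$.

By binomial inversion, $\mu(|A\cap A'|)=\sum_{D\subseteq A\cap A'}\tilde\mu(|D|)$, where $\tilde\mu(0)=\mu(0)$ and $|\tilde\mu(i)|\lesssim\delta f^{2q-i}$. The conditional variance equals $f^{-2q}\sum_D\tilde\mu(|D|)(c^D)^2$. The claim follows because $(c^\emptyset)^2\le N\sum_k(c^{\{k\}})^2$.
\end{proof}

Call $\sum_{j,k}c_{jk}\omega_j\omega_k$ an \textit{edge sum} if $c_{jk}$ is a function of $\epsilon_j$ with $(\E c_{jk}^2)^{1/2}\lesssim s_{jk}L^4/d$. Call $\sum_j\sum_{k\ne l}c_{jkl}\omega_j\omega_k\omega_l$ a \textit{wedge sum} if its coefficients are nonrandom and $|c_{jkl}|\lesssim s_{jk}s_{jl}L^4/d^2$. Let
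$$
\delta_1^2=(1+r^{-1})/n,\qquad\delta_2^2=(1+r^{-1}+r^{-2})/n .
$$

\begin{lem}\label{lem:sums}
For an edge or wedge sum $P$, one has $|\E_0P|\lesssim N$, and the sets with $|D|=i$ contribute $O(Nf^{-1}r^{1-i})$ to $\|P\|^2$. The variables $P-\E_0P$ and $J_i(P)^{1/2}$ are $O_P(N\delta_1)$ for an edge sum and $O_P(N\delta_2)$ for a wedge sum.
\end{lem}
\begin{proof}
The bound on the mean follows from Lemma \ref{lem:count}. Let $e=1$ for edges and $e=2$ for wedges. Expanding $\sum_{|D|=i}\E(c^D)^2$ gives sums over two edges, or two wedges, glued along $i$ vertices. The glued graph is connected and has $2e+2-i$ vertices. Lemma \ref{lem:count} bounds the total by a constant times $Nd^{2e+1-i}d^{-2e}=Nd^{1-i}$, which is the second claim. Finally, $\Var_0P\le\|P\|^2+\Var(c^\emptyset)$, and $\Var(c^\emptyset)\lesssim N$ by independence of the errors. Now apply (\ref{eq:anova}) and Lemma \ref{lem:transfer}(a).
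\end{proof}

\subsection*{Proof of Proposition \ref{prop:bias}}
Given $j\in V_R$ and $d_j^R$, the observed neighbors of $j$ are a simple random sample of its neighbors. The conditional mean of $(x_j^*-m_j)^2$ is thus at most $2(d_j^R+1)^{-1}d_j^{-1}\sum_ks_{jk}x_k^2$. The hypergeometric law gives $\E\{(d_j^R+1)^{-1}\mid j\in V_R\}\le1/(fd_j)$. By Lemma \ref{lem:count},
$$
n^{-1}\sum_{j\in V_R}(x_j^*-m_j)^2=O_P(1/r)=o_P(1).
$$
Hence the sample second moment matrix of $(1,x_j,x_j^*)$ differs by $o_P(1)$ from the population matrix of $(1,x_j,m_j)$, whose least eigenvalue is bounded away from zero. The regression error is $\epsilon_j+\beta(m_j-x_j^*)$, and its average product with each regressor is $o_P(1)$. \qed

\subsection*{Proof of Theorem \ref{theo:main}}
Let
$$
\bar\Omega=\frac Nf\Big(\tau^2+\frac1r+\frac{\beta^2}{r^2}\Big).
$$
Since $\tau$ and $\beta$ are bounded and $\rho\to0$, we have $n\tau^2\to\infty$, $nr^2\to\infty$, $\delta_1\le\delta_2\lesssim\tau\rho$ and $N\tau(\delta_1+|\beta|\delta_2)\lesssim\bar\Omega^{1/2}$. We will use the resulting bounds
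\begin{equation}\label{eq:scales}
\bar\Omega^{1/2}\lesssim T\rho,\qquad N\delta_1\delta_2\lesssim T\rho^2,\qquad N\delta_1(\delta_1+|\beta|\delta_2)\lesssim\rho\,\bar\Omega^{1/2},
\end{equation}
as well as $T\le\bar\Omega$ and $N\kappa/\sqrt n\lesssim\bar\Omega^{1/2}$.

\textit{Step 1: known centering.} Put $\alpha=(\beta_0,\beta_1)^\top+\beta\gamma$ and $e_j=y_j-h_j^\top\alpha=\beta t_j+\epsilon_j$. Define $\tilde U,\tilde T_E,\tilde T_W$ by (\ref{eq:sums}), with $e_j,a_{jk}$ in place of $\hat e_j,\hat a_{jk}$. Let $\tilde T=\tilde T_E+\tilde T_W$ and $S=\tilde U-\beta\tilde T$. Then $\E_0\tilde T=T$ and $\E_0(S\mid\bm\epsilon)=\sum_jt_j\epsilon_j$.

Both $\tilde U$ and $d\,\tilde T_E$ are edge sums, and $\tilde T_W$ is a wedge sum. The coefficients $c^{\{k\}}$ of $\tilde U$, $\tilde T_E$ and $\tilde T_W$ are, respectively,
$$
e_kt_k+\beta\sum_jt_ja_{jk}+\sum_j\epsilon_ja_{jk},\qquad \sum_j(a_{kj}^2+a_{jk}^2),\qquad t_k^2-\sum_ja_{kj}^2+2b_k .
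$$
We have $\sum_k\E(\sum_j\epsilon_ja_{jk})^2=\sigma^2T_E\lesssim N/d$. By (\ref{eq:env}) and Lemma \ref{lem:count}, each of the other terms has expected sum of squares $O(N\kappa^2)$. Using Lemma \ref{lem:sums} for $|D|\ge2$, we obtain
\begin{equation}\label{eq:norms}
\|\tilde U\|^2+\|\tilde T_E\|^2+\beta^2\|\tilde T_W\|^2\lesssim\bar\Omega,\qquad\|\tilde T\|\lesssim T\rho .
\end{equation}
By (\ref{eq:anova}) and Lemma \ref{lem:transfer}(a), $S$ and $J_i(S)^{1/2}$ are $O_P(\bar\Omega^{1/2})$, while $\tilde T-T$ and $J_i(\tilde T)^{1/2}$ are $O_P(T\rho)$.

\textit{Step 2: estimated centering.} Since $\sum_jh_jt_j=0$, Chebyshev's inequality gives $\hat\alpha-\alpha=O_P(n^{-1/2})$. Define
$$
Z_1=\sum_{j,k}h_ja_{jk}\omega_j\omega_k,\qquad Z_2=\sum_{j,k}\frac{s_{jk}}{d_j}h_je_j\omega_j\omega_k,\qquad Z_3=\sum_{j,k}\frac{s_{jk}}{d_j}h_jh_j^\top\omega_j\omega_k .
$$
Their entries are edge sums, and their Bernoulli means are $0$, $0$ and $\sum_jh_jh_j^\top$. So $\hat\gamma-\gamma=Z_3^{-1}Z_1=O_P(\delta_1)$, and
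$$
\hat U-\tilde U=-(\hat\alpha-\alpha)^\top Z_1-(\hat\gamma-\gamma)^\top Z_2+(\hat\alpha-\alpha)^\top Z_3(\hat\gamma-\gamma)=O_P(N\delta_1^2).
$$
Likewise, $\hat T-\tilde T$ is a quadratic polynomial in $\hat\gamma-\gamma$ without constant term. Each coefficient is an edge sum plus a wedge sum, and the linear coefficient has Bernoulli mean $-2\sum_jh_jt_j=0$. Hence $\hat T-\tilde T=O_P(N\delta_1\delta_2)$. The same expansion of $d\,\hat T_E$ gives $\hat T_E-T_E=O_P(N\delta_1/d)$. By (\ref{eq:scales}),
\begin{equation}\label{eq:linear}
\hat T=T\{1+O_P(\rho)\},\qquad \hat T(\hat\beta_2-\beta)=S+o_P(\bar\Omega^{1/2}).
\end{equation}
This proves (a). From now on, Assumption \ref{as:nondeg} holds.

\textit{Step 3: orthogonal expansion.} Let $S^\circ=S+\beta(T_W/N)\sum_k\eta_k$. Under RNS, $S^\circ=S$. With $\zeta_j=\omega_j\epsilon_j$, substituting $\omega_k=1+\eta_k$ gives
\begin{align}
S^\circ={}&\sum_jt_j\zeta_j+\sum_{j,k}a_{jk}\zeta_j\eta_k+\frac{\beta T_W}{N}\sum_k\eta_k\nonumber\\
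&-\beta\sum_{j,k}b_{jk}(\eta_k+\eta_j\eta_k)-\beta\sum_j\sum_{k\ne l}a_{jk}a_{jl}(\eta_k\eta_l+\eta_j\eta_k\eta_l).\label{eq:expand}
\end{align}
Under Bernoulli sampling, the pairs $(\eta_k,\zeta_k)$ are independent. Their components are centered and uncorrelated, with variances $\varphi$ and $\sigma^2/f$. Collecting equal products shows that $\Var_0S^\circ=\Omega$. Since $\sum_kb_k=T_W$, we also have
\begin{equation}\label{eq:varS}
\Var_0S=\Omega+(1-f)\beta^2T_W^2/n .
\end{equation}
Thus $\Omega\lesssim\bar\Omega$ by Step 1. Conversely, if $1-f\ge1/(2K)$, then the first and last terms of (\ref{eq:Omega}) and Assumption \ref{as:nondeg} give $\Omega\gtrsim\bar\Omega$; the last term is needed only when $r<1$. Otherwise $f\ge1/2$ and $d\tau^2\ge1/(2K)$, so $\bar\Omega\lesssim T\lesssim\Omega$. In both cases $\Omega\asymp\bar\Omega$.

\textit{Step 4: a fourth-order bound.} We use the quadruple counting familiar from \citet{dejong} and \citet{bdm}. Each summand in (\ref{eq:expand}), with the parentheses multiplied out, is called a \textit{monomial}. It is indexed by a vertex, an edge or a wedge, that is, by a tree with $e\in\{0,1,2\}$ edges. It has one factor $\eta$ or $\zeta$ at each of $q\in\{1,2,3\}$ distinct vertices of this tree, which we call \textit{marked}. By (\ref{eq:env}), its coefficient is $O(\kappa_qL^4d^{-e})$, where $\kappa_1=\kappa$, $\kappa_2=1$ and $\kappa_3=|\beta|$. Put
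$$
\psi_q^2=(N/f)\,\kappa_q^2\,r^{1-q}\lesssim\bar\Omega .
$$

Call an ordered quadruple of monomials \textit{linked} if the intersection graph of the four marked sets is connected and every marked vertex lies in at least two of them. For such a quadruple, let $Q=q_1+\dots+q_4$, and let $u$ be the number of distinct marked vertices. Then $Q/4\le u\le Q/2$ and $Q-u\ge3$. Let $\Gamma$ be the sum, over linked quadruples, of $f^{u-Q}$ times the absolute product of the four coefficients. We claim that
\begin{equation}\label{eq:Gamma}
\Gamma\lesssim\bar\Omega^2\Big(\frac1{nr^2}+\frac1{\tau\sqrt n}\Big)=o(\bar\Omega^2).
\end{equation}

Classify the quadruples by the forms of their monomials and by which marked vertices coincide. There are boundedly many classes. In each class, gluing the four trees gives a connected graph with $\sum_ie_i+4-(Q-u)\le9$ vertices. By Lemma \ref{lem:count} with $p=16$, the class contributes at most a constant times
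$$
Nd^{\,3+u-Q}f^{u-Q}\prod_i\kappa_{q_i}=\frac{r^{1+u-Q/2}}{n}\prod_i\psi_{q_i}.
$$
If $r<1$, this is $O\{\bar\Omega^2/(nr^2)\}$, because $Q/2-u\le3$. If $r\ge1$ and all $q_i=1$, then $u=1$ and the bound is $O(\bar\Omega^2/n)$. If $r\ge1$ and some $q_i\ge2$, then $r^{1+u-Q/2}\le r$ and $\psi_{q_i}\lesssim\bar\Omega^{1/2}/(\tau\sqrt r)$. The bound is then $O\{\bar\Omega^2\sqrt r/(n\tau)\}$, and $r\le n$. This proves (\ref{eq:Gamma}).

Let $X_k$ be the sum of the monomials whose largest marked vertex is $k$. We next show that
\begin{equation}\label{eq:conc}
\sum_k\E_0X_k^4+\Var_0\Big(\sum_kX_k^2\Big)+\sum_{i=1}^3\Var_0J_i(S)\lesssim\Gamma .
\end{equation}
The operator $\Delta_C$ sends a monomial to zero unless every vertex of $C$ is marked. In that case it replaces $\eta_k$ by $\omega_k$ for $k\in C$ and leaves the other factors unchanged. Hence $\sum_kX_k^2$ and $J_i(S)$ are sums, with bounded weights, of products of two monomials whose marked sets intersect, with factors altered only at shared vertices.

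The covariance of two such products vanishes if they have no marked vertex in common. It also vanishes if some vertex is marked in only one of the four monomials, since the factor there is centered and independent of all the others. Only linked quadruples remain, and the same is true in $\sum_k\E_0X_k^4$. A product of $p\le4$ factors taken from $\{\eta_k,\omega_k,\zeta_k\}$ has absolute mean $O(f^{1-p})$. So each remaining expectation, and each product of two expectations, is $O(f^{u-Q})$ times the product of the coefficients. This proves (\ref{eq:conc}).

\textit{Step 5: the normal limit.} We use Theorem 2.3 of \citet{mcleish} in the following form. If the largest absolute term in each row of a martingale difference array tends to zero in $L^2$, and the sum of squares tends to one in probability, then the row sums are asymptotically standard normal. Under Bernoulli sampling, $X_k/\Omega^{1/2}$ is such an array by (\ref{eq:Gamma}) and (\ref{eq:conc}). Therefore $S^\circ(R_M)/\Omega^{1/2}\to N(0,1)$, where $M$ is binomial with parameters $N$ and $f$, independent of the ordering and of the errors.

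Let $\delta=n^{-1/3}$, so that $\PP(|M-n|>\delta n)\to0$. Fix $m$ with $|m-n|\le\delta n$. Apply Lemma \ref{lem:transfer}(b) to $\tilde U$, $\beta\tilde T_E$, $\beta\tilde T_W$ and $\beta(T_W/N)\sum_k\omega_k$. By (\ref{eq:env}) and (\ref{eq:norms}),
$$
\E\Var\{S^\circ(R_m)-S^\circ(R_n)\mid\bm\epsilon\}\lesssim\delta\bar\Omega .
$$
For the conditional mean, let $\theta=m/n$ and $\nu_q=f^{-q}(m)_q/(N)_q=\theta^q+O(1/n)$. Then
$$
\E\{S^\circ(R_m)\mid\bm\epsilon\}=\nu_2\sum_jt_j\epsilon_j+\beta T_W(\nu_2-\nu_3+\nu_1-1).
$$
Since $\theta^2-\theta^3+\theta-1=-(\theta-1)^2(\theta+1)$, the conditional means at $m$ and $n$ differ in $L^2$ by
$$
O(\delta T^{1/2}+\delta^2N\kappa)=O(n^{-1/6}\bar\Omega^{1/2}).
$$
These bounds are uniform in $m$. Hence $S^\circ(R_M)-S^\circ(R_n)=o_P(\Omega^{1/2})$, and $S/\Omega^{1/2}\to N(0,1)$ under RNS.

\textit{Step 6: the variance estimator.} For $1\le|D|\le3$, we have $\sum_{i\ge1}(-1)^{i+1}\binom{|D|}i=1$. So (\ref{eq:anova}) gives
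$$
\E_0\{J_1(S)-J_2(S)+J_3(S)\}=\Var_0S-\sigma^2T .
$$
Apply Lemma \ref{lem:transfer}(a) to $J_i(S)-\E_0J_i(S)$. Together with (\ref{eq:varS})--(\ref{eq:conc}), this shows that under RNS
\begin{equation}\label{eq:oraclevar}
\sigma^2T+J_1(S)-J_2(S)+J_3(S)-(1-f)\beta^2T_W^2/n=\Omega+o_P(\bar\Omega).
\end{equation}

It remains to insert the estimates. For a given sample, $J_i^{1/2}$ is a seminorm in the coefficients. Treating $\hat\alpha,\hat\gamma,\hat\beta_2$ as numbers, we have the identity of polynomials
$$
\hat U-\hat\beta_2\hat T-S=(\hat U-\tilde U)-\beta(\hat T-\tilde T)-(\hat\beta_2-\beta)\hat T .
$$
The expansions of Step 2, Lemma \ref{lem:sums} and Step 1 therefore give
$$
|\hat J_i^{1/2}-J_i(S)^{1/2}|\le O_P(N\delta_1^2)+|\beta|\,O_P(N\delta_1\delta_2)+O_P(\bar\Omega^{1/2}/T)\,O_P(T\rho)=o_P(\bar\Omega^{1/2}).
$$
Thus $\hat J_i-J_i(S)=o_P(\bar\Omega)$. Next, $n^{-1}\sum_{V_R}\hat e_j^2=\sigma^2+\beta^2\tau^2+o_P(1)$ by Chebyshev's inequality, so $\hat\sigma_\epsilon^2\hat T-\sigma^2T=o_P(T)=o_P(\bar\Omega)$. Finally, Step 2 gives $\hat T_W-T_W=o_P(T+N/d)=o_P(N\kappa)$. Hence
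$$
(\hat\beta_2^2\hat T_W^2-\beta^2T_W^2)/n=o_P(N^2\kappa^2/n)=o_P(\bar\Omega).
$$
Comparing (\ref{eq:Omegahat}) with (\ref{eq:oraclevar}) yields $\hat\Omega/\Omega\to1$ in probability. With (\ref{eq:linear}) and Step 5, this proves (b). \qed

\subsection*{Proof of Proposition \ref{prop:indep}}
Constants may now depend on the law of $x_j$. Shifting the covariates does not change $t_j$ or $a_{jk}$, so we take $\E x_j=0$. For expectations over $\bm x$, we use Lemma \ref{lem:count} with $L_j=\max(d_j/d,d/d_j)$; its proof is unchanged.

(a) The vector $\sum_jh_jm_j$ has mean zero and second moment $O(N)$. So $\gamma=O_P(N^{-1/2})$ and $T=\sum_jm_j^2+O_P(1)$. The quadratic form $\sum_jm_j^2$ has mean $\sigma_x^2\sum_jd_j^{-1}\asymp N/d$. Its variance is at most a constant times
$$
\sum_{k,l}\Big(\sum_js_{jk}s_{jl}d_j^{-2}\Big)^2\lesssim N/d .
$$
Since $N/d\to\infty$, the claim about $T$ follows.

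Replacing $\gamma$ by zero changes $T_E^{1/2}$ by $o_P\{(N/d)^{1/2}\}$ and $(\sum_Aw_A^2)^{1/2}$ by $o_P(N^{1/2}/d)$. After this replacement, $T_E$ has mean $\sigma_x^2\sum_jd_j^{-1}$ and variance $O(N/d^2)$. Likewise, $\sum_Aw_A^2$ has variance $O(N/d^4)$ and mean $2\sigma_x^4\sum_j(d_j-1)/d_j^3$. This mean is at least $\sigma_x^4N/d^2$ when all degrees are at least two.

The Marcinkiewicz--Zygmund inequality gives $\E m_j^{24}\lesssim d_j^{-12}$. As $\gamma=o_P(\tau)$, we obtain $N^{-1}\sum_j|t_j/\tau|^{24}=O_P(1)$. Consequently, for large $K$, Assumptions \ref{as:mom} and \ref{as:nondeg} and the bounds $1/K\le d\tau^2\le K$ eventually hold with probability as close to one as desired. On that event $\rho^2\lesssim Nd/n^2+N^2/n^3\to0$, and Theorem \ref{theo:main} applies conditionally on $\bm x$.

(b) By (a), the first term of (\ref{eq:Omega}) is $\{1+o_P(1)\}\sigma^2T/f^2$, and $T=\{1+o_P(1)\}N\sigma_x^2/d$. It suffices to show that the three terms in braces are $o_P\{N/(df^2)\}$. Let $c_{kl}=\sum_js_{jk}s_{jl}$, so that $c_{kk}=d$ and $\sum_lc_{kl}=d^2$. Note that $d\ge r\to\infty$.

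The third term is $O_P\{N/(d^2f^3)\}$, which suffices because $r\to\infty$. By the Cauchy--Schwarz inequality, the sum in the second term is at most a constant times
$$
\sum_{k,l}b_{kl}^2+\max_{k\ne l}c_{kl}\sum_j\Big(\sum_ka_{jk}^2\Big)^2=O_P(N/d^2)+o(d)\,O_P(N/d^2)=o_P(N/d).
$$
The sum in the first term is at most $\sum_kb_k^2$. Up to a vector of squared norm $O_P(1+N/d^2)$, the vector $(b_k)$ has entries $x_kd^{-2}\sum_lc_{kl}x_l$. Each of these has second moment $O(d^{-4}\sum_lc_{kl}^2)=o(1/d)$, uniformly in $k$. Hence $\sum_kb_k^2=o_P(N/d)$. \qed

\end{document}
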